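# On polynomial-time minimax estimation of location in multivariate Kolmogorov neighbourhoods

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Computational complexity, Kolmogorov neighbourhood, least favourable distribution, minimax bias, robustness, trimmed mean.

*AMS 2020 subject classifications:* Primary 62F35, 62H12; secondary 62C20, 68Q17.

## ABSTRACT

We study the estimation of a location vector in $\mathbb R^d$ when it is known only that every one-dimensional projection of the error lies in a closed convex class with bounded medians. The leading example is the Kolmogorov neighbourhood of the normal distribution, of any radius $\epsilon<1/2$. We define a constant $\delta_*$ by a bivariate moment problem, and compute in polynomial time a bounded list of points, one of which has error at most $\delta_*$ plus an arbitrarily small tolerance. Under a hardness hypothesis for non-Gaussian component analysis, no smaller radius is attainable over any enlargement of the class. In the Kolmogorov neighbourhood a single polynomial-time estimate has error $(2+\sqrt2+o(1))\,\epsilon\sqrt{\log(1/\epsilon)}$ as $\epsilon\to0$, uniformly in $d$. Under the hypothesis this constant is the best possible, and the best error as $\epsilon\to1/2$ is determined to within one percent. The upper bounds do not use the hypothesis.

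## RÉSUMÉ

Nous étudions l'estimation d'un vecteur de position lorsque chaque projection de l'erreur appartient à une classe convexe fermée à médianes bornées, par exemple un voisinage de Kolmogorov de la loi normale. Un problème de moments bivarié définit une constante $\delta_*$. Nous calculons en temps polynomial une liste de taille bornée dont un point a une erreur d'au plus $\delta_*$, à une tolérance arbitraire près. Sous une hypothèse de complexité, aucun rayon inférieur n'est atteignable sur un élargissement de la classe. Dans le voisinage de Kolmogorov, un estimateur ponctuel atteint l'erreur $(2+\sqrt2+o(1))\,\epsilon\sqrt{\log(1/\epsilon)}$ quand $\epsilon\to0$, et cette constante est optimale sous la même hypothèse.

## 1. INTRODUCTION AND SUMMARY

Let $X_1,\dots,X_n$ be a sample from a distribution $P$ on $\mathbb R^d$. For a class $\mathcal F$ of univariate distributions, write $P\in\mathcal P(\mathcal F,\theta)$ if the law of $u^\top(X-\theta)$ belongs to $\mathcal F$ for every unit vector $u$. We wish to estimate $\theta$. The class of most interest is

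$$\mathcal K_\epsilon=\{F:\ \sup_x|F(x)-\Phi(x)|\le\epsilon\},\qquad 0<\epsilon<\tfrac12 .$$

Neither symmetry nor the existence of moments is assumed.

Throughout, $\mathcal F$ is a nonempty, convex, weakly closed class of laws on $[-\infty,\infty]$, with

$$m:=\sup\{|x|: x\text{ is a median of some }F\in\mathcal F\}<\infty .$$

For $\mathcal K_\epsilon$ we have $m=\Phi^{-1}(\frac12+\epsilon)$. We metrize weak convergence by $D(F,G)=\int|F(x)-G(x)|(1+x^2)^{-1}dx$, and write $\mathcal F^\eta$ for the closed $\eta$-neighbourhood of $\mathcal F$. It is convex and compact.

An estimator, possibly randomized, is *polynomial-time* if its sample size and operation count are polynomial in $d$. We work in real arithmetic, allowing square roots and eigendecompositions. Let $B(\mathcal F)$ be the infimum of those $b$ for which some polynomial-time $T$ has

$$\Pr\{|T-\theta|\le b\}\ge\tfrac23\qquad\text{for all }d,\ \theta\text{ and }P\in\mathcal P(\mathcal F,\theta).$$

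Define $L(\mathcal F)\le B(\mathcal F)$ in the same way, but allow the estimator to return a list of points, of length bounded independently of $d$, only one of which need be within $b$ of $\theta$.

These quantities turn out to be governed by a problem in which $d$ does not appear. Put $\bar\rho=\sqrt{1-\rho^2}$. Here and below $Z,Z'$ are standard normal and independent of all else. Call $\delta\ge0$ *concealable* if there is a random pair $(R,A)\in[0,\infty]\times\mathbb R$ such that

$$E(A\mid R)=0,\qquad E(A^2\mid R)\le1, \tag{1.1}$$

and

$$S_\rho:=R(\rho A+\bar\rho Z)-\rho\delta\quad\text{has its law in }\mathcal F\text{ for all }|\rho|<1. \tag{1.2}$$

Let $\delta_*=\delta_*(\mathcal F)$ be the supremum of the concealable values, or $0$ if there are none.

We establish three results.

(1) The constant $\delta_*$ is finite, $L(\mathcal F)\le\delta_*$, and $B(\mathcal F)\le(\delta_*^2+2m^2)^{1/2}$. A sample of size $O(d)$ suffices.

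(2) Under Hypothesis H of Section 3, which says that a hidden non-Gaussian direction is hard to find from $O(d)$ observations when its first two moments are normal,

$$\lim_{\eta\downarrow0}L(\mathcal F^\eta)=\delta_*,\qquad \delta_*\le\lim_{\eta\downarrow0}B(\mathcal F^\eta)\le(\delta_*^2+2m^2)^{1/2}. \tag{1.3}$$

(3) In $\mathcal K_\epsilon$, $m$ is negligible compared with $\delta_*$ at both ends of the range of $\epsilon$. This gives the first two lines of Table 1. The same method gives the third line, for a normal sample in which a fraction $\epsilon$ of the points has been replaced arbitrarily.

TABLE 1: Error uniformly in $d$. In the last column the upper bounds are unconditional, and the lower bounds assume Hypothesis H.

| Model | Unlimited computation | Polynomial time |
|---|---|---|
| $\mathcal K_\epsilon$, $\epsilon\to0$ | $O(\epsilon)$ | $\sim(2+\sqrt2)\,\epsilon\sqrt{\log(1/\epsilon)}$ |
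| $\mathcal K_\epsilon$, $p=\frac12-\epsilon\to0$ | $\le\sqrt2\,m$ | between $0.282\,m/\sqrt p$ and $0.2847\,m/\sqrt p$ |
| Replacement, $n=O(d)$, $\epsilon\to0$ | $O(\epsilon)$ | $\sim2\sqrt2\,\epsilon\sqrt{\log(1/\epsilon)}$ |

We recall the background. For $d=1$ and symmetric errors, the minimax variance in $\mathcal K_\epsilon$ was found by Huber (1964) and Sacks and Ylvisaker (1972). The saddlepoint property fails there for L-estimators (Sacks and Ylvisaker 1972, Collins and Wiens 1989). Wiens, Wu and Zhou (1998) showed that a trimmed mean nevertheless comes close to the bound, and recommended it because it is so easily computed. In one dimension, then, simplicity costs little.

For general $d$, the minimum distance estimators of Donoho and Liu (1988) have dimension-free bias in these neighbourhoods. They involve a search over all halfspaces, and Zhu, Jiao and Steinhardt (2020) note that they may not be efficiently computable.

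Polynomial-time robust estimators begin with Lai, Rao and Vempala (2016) and Diakonikolas *et al.* (2019). The latter attain error $O(\epsilon\sqrt{\log(1/\epsilon)})$ under replacement contamination. Diakonikolas, Kane and Stewart (2017) gave statistical query lower bounds for improving this order, and Chen, Sridharan and Steurer (2024) treat $\epsilon$ near $\frac12$. The replacement model leaves most observations intact, whereas $\mathcal P(\mathcal K_\epsilon,\theta)$ need leave none. Conditions on all projections were related to spectral conditions by Depersin and Lecué (2022), Diakonikolas, Kane and Pensia (2020) and Hopkins, Li and Zhang (2020). These arguments lose constant factors and require the exceptional mass to be small.

To our knowledge this work leaves two questions open:

(1) Can the error in $\mathcal K_\epsilon$ be kept bounded in polynomial time, uniformly in $d$, for every $\epsilon<\frac12$?

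(2) What is the minimax error when only polynomial-time estimators may compete?

Our first result answers the first question affirmatively. The other two answer the second, under Hypothesis H and to the accuracy stated above.

Two considerations lead to (1.1) and (1.2).

(1) Suppose that an observation is spherical normal with a visible scale $R$, except in one unknown direction $v$, where it equals $RA$. If $A$ has conditional mean $0$ and variance $1$, weighted means and covariances do not reveal $v$. Condition (1.2) says that $\delta v$ is nevertheless a possible location.

(2) If no such pair exists, duality supplies two weight functions which prove it. They define a weighted mean and a weighted covariance matrix, and these locate $\theta$ for *every* distribution in the model.

The estimator is built in Section 2 and the least favourable distributions in Section 3. Sections 4 and 5 contain the calculations for Table 1. The pattern, in which the obstructions to one convex relaxation become the hard instances, resembles that of Raghavendra (2008) for constraint satisfaction.

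We have not determined $B(\mathcal K_\epsilon)$ exactly at a fixed $\epsilon$, because of the term $2m^2$. The exponent in our running time is absolute, but its constant factor depends on $\mathcal F$ and on the tolerance, and we give no bound on it.

## 2. CONSTRUCTION OF THE ESTIMATOR

Write $P_n$ for the empirical distribution and $E_n$ for expectation under it. By the Vapnik–Chervonenkis inequality (Devroye and Lugosi 2001, Chapters 2–4), with probability at least $1-e^{-2d}$ every halfspace has $P_n$- and $P$-probabilities within $C\sqrt{d/n}$ of each other, for an absolute $C$. Hence, with this probability,

$$P\in\mathcal P(\mathcal F^{\eta/2},\theta)\ \text{ and }\ n\ge(2\pi C/\eta)^2d\quad\text{imply}\quad P_n\in\mathcal P(\mathcal F^\eta,\theta). \tag{2.1}$$

The upper bounds in results (1) and (2) therefore follow from a deterministic statement.

**THEOREM 2.1.** *The constant $\delta_*$ is finite. For each $\gamma>0$ there are $\eta>0$, an integer $N$, and a deterministic algorithm running in time polynomial in $n$ and $d$, with the following property. Whenever $P_n\in\mathcal P(\mathcal F^\eta,\theta)$, the algorithm returns*

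(i) *at most $N$ points, one of which is within $\delta_*+\gamma$ of $\theta$;*

(ii) *a point $T$ with $|T-\theta|\le(\delta_*^2+2m^2)^{1/2}+\gamma$.*

The proof uses four lemmas. Put

$$\kappa=\sup_{z\ne0}\frac{|\Phi(z)-\frac12-z\phi(0)|}{z^2}\approx0.08097 .$$

**LEMMA 2.2.** *Let $r,p>0$. If $F[-r,\infty]\ge\frac12+p$ for all $F\in\mathcal F$, then $\delta_*\le r\sqrt{1+\kappa/p}$.*

*Proof.* Let $\delta>r$ be concealable, and let $r/\delta<\rho<1$. Then $S_\rho\ge-r$ implies $\rho A+\bar\rho Z>0$. By (1.1),

$$\tfrac12+p\le E\,\Phi(\rho A/\bar\rho)\le\tfrac12+\kappa\rho^2/\bar\rho^2 .$$

Let $\rho\downarrow r/\delta$. □

Let $\mathcal C$ be the cone of continuous functions $\psi$ on $[-\infty,\infty]$ with $\int\psi\,dF\ge0$ for all $F\in\mathcal F$. By a *weight function* we mean a polynomial in $1/(1+r^2)$, regarded as a function of $r\in[0,\infty]$.

**LEMMA 2.3.** *If $\delta$ is not concealable, there are finitely many $\psi_j\in\mathcal C$ and $\rho_j\in(-1,1)$, and weight functions $\lambda$ and $\mu\ge0$, such that for all $(r,a)\in[0,\infty]\times\mathbb R$,*

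$$\sum_jE\,\psi_j\{r(\rho_ja+\bar\rho_jZ)-\rho_j\delta\}\le\lambda(r)a+\mu(r)(a^2-1)-1. \tag{2.2}$$

*Proof.* Let $\mathcal G$ be the convex cone of functions

$$G(r,a)=\Psi(r,a)-\lambda(r)a-\mu(r)(a^2-1),$$

where $\Psi$ has the form of the left side of (2.2), and $\lambda$ and $\mu\ge0$ are weight functions. Each $\Psi$ is bounded and continuous, including at $r=\infty$, since $\rho_ja+\bar\rho_jZ\neq0$ almost surely. Let $\mathcal L$ be the compact convex set of laws of $(R,A)$ with $EA^2\le1$. On $\mathcal L$ the variable $A$ is uniformly integrable, so $EG$ is affine and upper semicontinuous.

Each member of $\mathcal L$ violates (1.1) or (1.2). In either case $EG<0$ for some $G\in\mathcal G$: use polynomial approximation in the first case, and separation from the closed convex set $\mathcal F$ in the second. The minimax theorem (Sion 1958) gives

$$\inf_{\mathcal G}\max_{\mathcal L}EG=\max_{\mathcal L}\inf_{\mathcal G}EG=-\infty .$$

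Choose $G$ with $\max_{\mathcal L}EG\le-1$. The single constraint $EA^2\le1$ can be satisfied strictly, so it has a Lagrange multiplier $c\ge0$. That is, $G(r,a)-c(a^2-1)\le-1$ everywhere. Add $c$ to $\mu$. □

We next supply the data with a radius $R$. Fix $\tau\in(0,\frac12)$ and an integer $k\le d$, and define

$$\mathcal M=\{M=M^\top:\ \operatorname{tr}M=1,\ \ \tau I/d\preceq M\preceq I/k\},\qquad R=(\tau^2+X^\top MX)^{1/2}.$$

Trace-one matrices were used in robust estimation by Cheng, Diakonikolas and Ge (2019), and the constraint $M\preceq I/k$ by Cherapanamjeri, Mohanty and Yau (2020). The exhaustive treatment of a small leading eigenspace follows Diakonikolas *et al.* (2018).

**LEMMA 2.4.** *Given weight functions $\lambda$ and $\mu\ge0$, one can compute in polynomial time a matrix $M\in\mathcal M$ and a subspace $\mathcal V$, of dimension at most $k+1$, such that for every unit $v\perp\mathcal V$ the variable $A=v^\top X/R$ satisfies*

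$$E_n\lambda(R)A=0,\qquad E_n\mu(R)(A^2-1)\le2\tau(1+\sup\mu). \tag{2.3}$$

*Proof.* Put $\varphi(s)=\int_1^s\mu(\sqrt t)\,dt/t$, and let $C_\mu\ge1$ bound $|s\varphi'(s)|$ and $|s^2\varphi''(s)|$. The function $f(M)=E_n\varphi(R^2)$ has gradient

$$\Sigma=E_n\{\mu(R)XX^\top/R^2\}.$$

On $\mathcal M$ we have $\tau|x|^2/d\le x^\top Mx\le|x|^2$. Hence $f$ varies by at most $C_\mu\log(d/\tau)$ over $\mathcal M$. For the same reason its second derivative along any segment in $\mathcal M$, parametrized by $[0,1]$, is at most $C_\mu d^2/\tau^2$ in absolute value.

Start at $M=I/d$. Let $\Pi$ be the projection onto $k$ leading eigenvectors of $\Sigma$, and put $M'=(1-\tau)\Pi/k+\tau I/d\in\mathcal M$. If $\operatorname{tr}\Sigma(M'-M)>\tau$, move a fraction $\tau^3/(C_\mu d^2)$ of the way to $M'$ and repeat. Each move increases $f$ by at least $\tau^4/(2C_\mu d^2)$, so the process stops after $O(d^2\log(d/\tau))$ moves.

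At that point the $k$th largest eigenvalue $\sigma_k$ of $\Sigma$ satisfies

$$(1-\tau)\sigma_k\le\operatorname{tr}\Sigma M'\le\operatorname{tr}\Sigma M+\tau\le E_n\mu(R)+\tau .$$

Let $\mathcal V$ be spanned by the range of $\Pi$ and the weighted mean $E_n\{\lambda(R)X/R\}$. For unit $v\perp\mathcal V$ we have $E_n\lambda(R)A=0$ and $E_n\mu(R)A^2=v^\top\Sigma v\le\sigma_k$, which gives (2.3). □

The last lemma uses Gaussian rounding, as do Depersin and Lecué (2022). The bound $M\preceq I/k$ ensures that no constant factor is lost.

**LEMMA 2.5.** *Let $X$ have a law in $\mathcal P(\mathcal F^\eta,\theta)$, with $|\theta|\le\Delta$. Let $M\in\mathcal M$, let $v$ be a unit vector, and put $A=v^\top X/R$ and $\delta=v^\top\theta$. Then every $S_\rho$ has its law in $\mathcal F^{\eta+\eta'}$. Here $\eta'$ depends only on $(k,\tau,\Delta)$, and tends to $0$ as $k\to\infty$ and $\tau\to0$ with $\Delta$ fixed.*

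*Proof.* Take an independent $g\sim N(0,M)$ and put $u=\rho v+\bar\rho g$. Given $X$, the variable $g^\top X+\tau Z'$ is $N(0,R^2)$. Thus $S_\rho$ is distributed as $|u|U+\xi$, where

$$U=u^\top(X-\theta)/|u|,\qquad\xi=\bar\rho(g^\top\theta+\tau Z').$$

The law of $U$ is a mixture of members of $\mathcal F^\eta$, and so lies in $\mathcal F^\eta$. Also

$$E|g|^2=1,\quad\operatorname{var}|g|^2\le2/k,\quad E(v^\top g)^2\le1/k,\quad E\xi^2\le\Delta^2/k+\tau^2 .$$

The distance $D$ between the laws of $S_\rho$ and $U$ is at most

$$E\big|\arctan(|u|U+\xi)-\arctan U\big|\le E\min\{\pi,\big|\log|u|\big|\}+E|\xi| .$$

By the preceding moment bounds this tends to $0$ uniformly. □

*Proof of Theorem 2.1.* Limits of medians are medians. By compactness, the median bound of $\mathcal F^\eta$ therefore decreases to $m$ as $\eta\downarrow0$. Fix $r>m$. The masses of $[-\infty,r)$ and $(-r,\infty]$ are lower semicontinuous in $F$, so for some $p>0$ and all small $\eta$,

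$$\mathcal F^\eta\subset\mathcal F_0:=\{F:\ F[-\infty,r]\ge\tfrac12+p,\ \ F[-r,\infty]\ge\tfrac12+p\}.$$

The class $\mathcal F_0$ satisfies our standing assumptions. Lemma 2.2 gives $\delta_*(\mathcal F)\le\delta_*(\mathcal F_0)<\infty$.

*Step 1: a subspace close to $\theta$.* Suppose first that $|\theta|\le\Delta$ for a given constant $\Delta$. Fix a small $\beta>0$, put $\delta=\delta_*+\beta$, and take $\lambda,\mu$ from Lemma 2.3. If $d\le k+2$, let $\mathcal V=\mathbb R^d$. Otherwise take $M$ and $\mathcal V$ from Lemma 2.4. We claim that

$$\operatorname{dist}(\theta,\mathcal V)<\delta, \tag{2.4}$$

provided that $k$ is large and $\tau,\eta$ are small, in terms of $\mathcal F,\beta,\Delta$ only.

Suppose that (2.4) fails. Since $\dim\mathcal V^\perp\ge2$, there is a unit $v\perp\mathcal V$ with $v^\top\theta=\delta$. Average (2.2) over the empirical law of $(R,A)$. By (2.3),

$$\sum_jE\psi_j(S_{\rho_j})\le2\tau(1+\sup\mu)-1 .$$

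For $k$ large and $\tau,\eta$ small, the right side is below $-\frac12$, while Lemma 2.5 and $\psi_j\in\mathcal C$ put the left side above $-\frac12$. This proves (2.4). A $\beta$-net of the ball of radius $\Delta$ in $\mathcal V$ now gives (i), if $2\beta\le\gamma$.

*Step 2: a single point.* Choose a set of boundedly many unit vectors $u\in\mathcal V$ such that $\max_u|u^\top t|\ge(1-\beta)|t|$ on $\mathcal V$. Form the polytope

$$\{t\in\mathcal V:\ |u^\top t-\operatorname{med}_i u^\top X_i|\le m+\beta\ \text{ for each such }u\}.$$

For small $\eta$ it contains the projection of $\theta$ on $\mathcal V$. Its diameter is at most $2(m+\beta)/(1-\beta)$. Let $T$ be the centre of its smallest enclosing ball. By Jung's theorem the radius of this ball is at most the diameter divided by $\sqrt2$. Hence

$$|T-\theta|^2\le\delta^2+2(m+\beta)^2/(1-\beta)^2,$$

which gives (ii) for small $\beta$.

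*Step 3: removal of the bound on $\theta$.* Apply Steps 1 and 2 to $\mathcal F_0$. The resulting error is at most $\Delta_1=\{\delta_*(\mathcal F_0)^2+2r^2\}^{1/2}+1$, whatever the constant $\Delta$. We may therefore choose $\Delta=2\Delta_1$.

The class $\mathcal F_0$ is preserved by $x\mapsto x/s$ for $s\ge1$. Given an estimate $T_0$ with error at most $s\Delta$, we can thus apply this procedure to the points $(X_i-T_0)/s$ and obtain an estimate with error at most $s\Delta/2$. The coordinatewise median has error at most $r\sqrt d$, so $O(\log d)$ such rounds bring the error down to $\Delta$. Centre the data at the result, and apply Steps 1 and 2 to $\mathcal F$. □

If computation is unlimited, Step 2 may be applied with $\mathcal V=\mathbb R^d$. This gives the middle column of Table 1.

## 3. CONSTRUCTION OF LEAST FAVOURABLE DISTRIBUTIONS

Let $(R,A_0)$ take finitely many values in $(0,\infty)\times\mathbb R$, with

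$$E(A_0\mid R)=0,\qquad E(A_0^2\mid R)=1. \tag{3.1}$$

For $0<c<1$ and a unit vector $v\in\mathbb R^d$, put

$$G=(cA_0+\sqrt{1-c^2}\,Z)\,v+G^\perp,$$

where $G^\perp$ is an independent standard normal vector in $v^\perp$.

**HYPOTHESIS H.** *Fix the law of $(R,A_0)$, and constants $c\in(0,1)$ and $C,\gamma>0$. Let $v$ be uniform on the sphere. No polynomial-time algorithm, given $\lceil Cd\rceil$ independent copies of $(R,G)$, returns a unit vector $\hat v$ with $\Pr\{|\hat v^\top v|\ge\gamma\}\ge\gamma$ for all large $d$.*

This is the non-Gaussian component problem of Diakonikolas, Kane and Stewart (2017), in the labelled form of Diakonikolas, Kong and Stewart (2019). The hypothesis is unproved, but the available evidence suggests that even $d^{1.49}$ observations would not suffice.

Indeed, the conditional densities of $v^\top G$ given $R$ are bounded by a multiple of $\phi$. Adding one more value of the label therefore turns the problem into a Gaussian single-index model of generative exponent at least three. For such models Damian *et al.* (2024) prove statistical query and low-degree polynomial lower bounds at sample size about $d^{3/2}$. Diakonikolas, Karmalkar, Pang and Potechin (2024) prove sum-of-squares lower bounds in the unlabelled case. The condition $c<1$ excludes the known lattice algorithms for noiseless data.

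**THEOREM 3.1.** *Under Hypothesis H, $L(\mathcal F^\eta)\ge\delta_*(\mathcal F)$ for every $\eta>0$. Consequently (1.3) holds.*

*Proof.* Let $(R,A)$ conceal $\delta>0$. We first show that it is a weak limit of finitely supported pairs satisfying (3.1).

Take finite-valued functions $R_j$ of $R$, with $0<R_j<\infty$ and $R_j\to R$. Take simple variables $\tilde A_j\to A$ in $L^2$, and put $A_j=E(A\mid R_j,\tilde A_j)$. Then $A_j\to A$ in $L^2$, and $(R_j,A_j)$ satisfies (1.1). Finally, with probability $1/j$, replace $A_j$ by $\pm a_j(R_j)$ with a fair sign, choosing $a_j$ to make the conditional variance equal to $1$.

Fix $c<1$. The law of $S_\rho$ is jointly continuous in $\rho\in[-c,c]$ and the law of the pair. Hence there is a pair $(R,A_0)$ as in (3.1) for which the law of $S_\rho$ is in $\mathcal F^{\eta/2}$ whenever $|\rho|\le c$.

For this pair put $X=RG$ and $\theta=c\delta v$. For a unit vector $u$, the variable $u^\top(X-\theta)$ is distributed as $S_\rho$ with $\rho=c\,u^\top v$. Thus the law of $X$ is in $\mathcal P(\mathcal F^{\eta/2},\theta)$. By (2.1), the empirical distribution $P_n$ of $O(d)$ copies belongs to $\mathcal P(\mathcal F^\eta,\theta)$ with probability tending to one.

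We use $P_n$ itself as the least favourable distribution. Any polynomial number of independent observations from it can be produced by resampling. Suppose that a polynomial-time estimator attains a radius $b<c\delta$ over $\mathcal F^\eta$, with lists of length $N$. Run it on the resampled data, choose a member of its list at random, and normalize that member to get $\hat v$. With probability at least $\{2/3-o(1)\}/N$,

$$\hat v^\top v\ge\{1-b^2/(c\delta)^2\}^{1/2}.$$

This contradicts Hypothesis H. Now let $c\uparrow1$ and take the supremum over concealable $\delta$. □

## 4. EVALUATION OF $\delta_*$ IN $\mathcal K_\epsilon$

Write $\delta_*(\epsilon)=\delta_*(\mathcal K_\epsilon)$, $b=\sqrt{2\log(1/\epsilon)}$ and $p=\frac12-\epsilon$. Recall that $m=\Phi^{-1}(1-p)$.

**THEOREM 4.1.** (i) *As $\epsilon\to0$, $\delta_*(\epsilon)\sim(1+\sqrt2)\,\epsilon b$.*

(ii) *As $\epsilon\to\frac12$,*

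$$(4\pi)^{-1/2}-o(1)\le\sqrt p\,\delta_*(\epsilon)/m\le\sqrt\kappa+o(1).$$

*Proof of the lower bound in* (i). On $\{R<\infty\}$ write $W=\delta-RA$, so that

$$S_{-\rho}=\rho W+\bar\rho RZ .$$

Fix $s\in[0,1)$. Let $(R,A)=(\infty,0)$ with probability $2s\epsilon$, and let $R=1$ otherwise. The sub-probability law of $W$ on $\{R=1\}$ is obtained from $\Phi$ by deleting the mass below $-b_1$ and adding mass $(1-s)\epsilon$ at $x_0>0$, where

$$\Phi(-b_1)=(1+s)\epsilon,\qquad(1-s)\epsilon x_0^2=b_1\phi(b_1).$$

This measure has mass $1-2s\epsilon$ and second moment $1-(1+s)\epsilon\le1-2s\epsilon$. Thus (1.1) holds with

$$\delta=E(W\mid R=1)=\frac{\phi(b_1)+(1-s)\epsilon x_0}{1-2s\epsilon}\sim\big(1+s+\sqrt{1-s^2}\big)\,\epsilon b. \tag{4.1}$$

The distribution function of $S_{-\rho}$ has the form

$$\Phi+\epsilon\{s-(1+s)G_1+(1-s)G_2\}$$

for distribution functions $G_1,G_2$. The expression in braces lies in $[-1,1]$, so (1.2) holds. Take $s=1/\sqrt2$.

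*Proof of the upper bound in* (i). Let $(R,A)$ conceal $\delta$. By Lemma 2.2, $\delta=O(1)$. All estimates below are uniform over such pairs. Integration by parts gives

$$|E\chi(S_\rho)-E\chi(Z)|\le\epsilon\int|\chi'| . \tag{4.2}$$

*Step 1: $R$ is usually near $1$.* Apply (4.2), with $\rho=0$, to $e^{-x^2/2}$ and to $(1-x^2)e^{-x^2/2}$. With $z=(1+R^2)^{-1/2}$ and $z_0=2^{-1/2}$ we get $Ez=z_0+O(\epsilon)$ and $Ez^3=z_0^3+O(\epsilon)$. Since $z^3-3z_0^2z+2z_0^3=(z-z_0)^2(z+2z_0)$, it follows that

$$E\min\{(R^2-1)^2,1\}=O(\epsilon). \tag{4.3}$$

In particular $\Pr(R>2)=O(\epsilon)$. Let $\Omega=\{R\le r\}$, where $2\le r<\infty$. We claim that

$$E[(R^2-1)^2;\Omega]=O(\epsilon r^4),\qquad E[(R^2-1)e^{i\omega W/b};\Omega]=O\{\epsilon(b+|\omega|+r^2)\}. \tag{4.4}$$

The first bound follows from (4.3). For the second, compute the characteristic function of the finite part of $S_{-\rho}$ by integrating by parts on $[-b,b]$. The mass outside this interval is $O(\epsilon)$. We obtain, for real $a$ and $s>0$,

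$$E[e^{iaW-sR^2};R<\infty]=e^{-a^2/2-s}+O\{\epsilon(1+b\sqrt{a^2+2s})\}.$$

By continuity this holds also at $s=0$. Taking $a=\omega/b$ and $s=0,1$ gives

$$E[(1-e^{1-R^2})e^{i\omega W/b};\Omega]=O\{\epsilon(b+|\omega|)\}.$$

On $\Omega$, the functions $1-e^{1-R^2}$ and $R^2-1$ differ by $O(r^2\min\{(R^2-1)^2,1\})$. Now (4.3) completes the proof of (4.4).

Letting $\rho\to-1$ in (1.2), we also have

$$\sup_x|\Pr(W\le x,\Omega)-\Phi(x)|=O(\epsilon). \tag{4.5}$$

*Step 2: a test function.* Put $K=1+\sqrt2$ and $q(x)=x-x^2/(2K)$. The choice of $K$ makes

$$\max q=q(K)=K/2=-q(-1).$$

Given $\gamma>0$, there is thus a smooth nondecreasing $\psi\ge q$ which equals $q$ on $[-1,1]$ and equals $(K/2+\gamma)\operatorname{sign}x$ outside a compact set.

Fix $h\in(0,1)$ and an integer $J$. From now on $O$-constants may depend on $\psi$ but not on $h$ or $J$, and $o$-terms refer to $\epsilon\to0$ with $\psi,h,J$ fixed. For small $\epsilon$, the disjoint intervals $(h^{2j+1}b,h^{2j-1}b]$, $1\le j\le J$, lie above $2$. One of them therefore contains $R$ with probability $O(\epsilon/J)$.

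For this $j$ put $t=h^{2j}$ and $r=htb$. Choose $\rho$ with $\rho/\bar\rho=t$, and define

$$Y=\frac{S_{-\rho}}{\rho b}=\frac\delta b+\frac R{tb}(Z-tA),\qquad\tilde\psi(x)=E\,\psi\Big(x+\frac Z{tb}\Big).$$

Since $\rho^{-2}=1+t^{-2}$, (4.2) gives

$$E\psi(Y)\le E\tilde\psi(Z/b)+(K+2\gamma)\epsilon. \tag{4.6}$$

*Step 3: the three ranges of $R$.* The event $r<R\le tb/h$ contributes $O(\epsilon/J)$ to $E\psi(Y)$.

Given $(R,A)$ with $R>tb/h$, we have $\psi(Y)=(K/2+\gamma)\operatorname{sign}(Z-tA)$ except with probability $O(h)$. The conditional mean of this sign is at most $t|A|$ in absolute value, and $E(|A|\mid R)\le1$. This range therefore contributes $O(\epsilon h)$.

On $\Omega$ we have $Y=(W+RZ/t)/b$. With $s=\omega^2/(2t^2b^2)$, Fourier inversion gives

$$E[\psi(Y)-\tilde\psi(W/b);\Omega]=\frac1{2\pi}\int\frac{\widehat{\psi'}(\omega)}{i\omega}\,E[e^{i\omega W/b}(e^{-sR^2}-e^{-s});\Omega]\,d\omega .$$

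Here $e^{-sR^2}-e^{-s}=-se^{-s}(R^2-1)+O\{s^2(R^2-1)^2\}$. By (4.4) the inner expectation is

$$O\big[\epsilon\{s(b+|\omega|)+sr^2+s^2r^4\}\big].$$

Since $sr^2=h^2\omega^2/2$ and $\widehat{\psi'}$ decreases rapidly, the integral is $O(\epsilon h^2)+o(\epsilon)$.

Finally, $\tilde\psi-\psi$ vanishes at $\pm\infty$ and has total variation $o(1)$. By (4.5), replacing $\tilde\psi$ by $\psi$ changes $E[\tilde\psi(W/b);\Omega]-E\tilde\psi(Z/b)$ by $o(\epsilon)$. Thus (4.6) becomes

$$E[\psi(W/b);\Omega]-E\psi(Z/b)\le\epsilon\{K+2\gamma+O(h+1/J)+o(1)\}. \tag{4.7}$$

*Step 4: the moment conditions.* Since $\psi\ge q$, (1.1) gives

$$E[\psi(W/b);\Omega]\ge\frac{\delta\Pr(\Omega)}b-\frac{\delta^2+E[R^2;\Omega]}{2Kb^2}.$$

By (4.4) at $\omega=0$, $E[R^2;\Omega]\le1+O\{\epsilon(b+h^2b^2)\}$. Since $\psi=q$ on $[-1,1]$, we also have $E\psi(Z/b)=-1/(2Kb^2)+o(\epsilon)$. Substitution in (4.7) yields

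$$\{1-o(1)\}\,\delta/b\le\epsilon\{K+2\gamma+O(h+1/J)+o(1)\}.$$

Let $\epsilon\to0$, then $h\to0$ and $J\to\infty$, and then $\gamma\to0$.

*Proof of* (ii). For fixed $h\in(0,1)$, Lemma 2.2 applies with $r=\Phi^{-1}(1-hp)\sim m$ and with $(1-h)p$ in place of $p$. Letting $p\to0$ and then $h\to0$ gives the upper bound.

For the lower bound, let $p$ be small and put $t_0=\Phi^{-1}(1-2p)\sim m$. Define a constant $R>1$ by

$$(1-2p)\Phi(t_0/R)=\tfrac12+p,$$

so that $R\sim m\phi(0)/(2p)$. Put $a=\{2p/(1-2p)\}^{1/2}$. Let $A_0=a$ with probability $1-2p$, and $A_0=-1/a$ otherwise. Set

$$RA=\sqrt{R^2-1}\,A_0+Z',\qquad\delta=a\sqrt{R^2-1}\sim m/\sqrt{4\pi p}.$$

Then (1.1) holds. Given $A_0=a$, the variable $S_\rho$ is $N(0,\sigma^2)$ with $1\le\sigma\le R$. By the symmetry of this normal law, both inequalities defining $\mathcal K_\epsilon$ follow from

$$(1-2p)\Phi(t/\sigma)\ge\Phi(t)-\epsilon\qquad\text{for all }t .$$

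For $t\le0$ the left side is at least $\Phi(t)-p$. For $0<t\le t_0$ it is at least $\frac12-p=\Phi(t_0)-\epsilon$. For $t>t_0$ it is at least $\frac12+p=1-\epsilon$. Hence $\delta$ is concealable. □

**COROLLARY 4.2.** *Under Hypothesis H, $L(\mathcal K_\epsilon)=\delta_*(\epsilon)$ for all but countably many $\epsilon$. Moreover,*

$$B(\mathcal K_\epsilon)\sim(2+\sqrt2)\,\epsilon\sqrt{\log(1/\epsilon)}\qquad(\epsilon\to0),$$

*and $B(\mathcal K_\epsilon)$ satisfies the bounds of Theorem 4.1(ii) as $\epsilon\to\frac12$. The upper bounds hold without the hypothesis.*

*Proof.* Kolmogorov distance from $\Phi$ is weakly continuous. If $\epsilon'<\epsilon$, it follows that $\mathcal K_{\epsilon'}^\eta\subset\mathcal K_\epsilon$ for small $\eta$. Theorems 2.1 and 3.1 then give

$$\delta_*(\epsilon')\le L(\mathcal K_\epsilon)\le\delta_*(\epsilon),\qquad L(\mathcal K_\epsilon)\le B(\mathcal K_\epsilon)\le\{\delta_*(\epsilon)^2+2m^2\}^{1/2}.$$

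The function $\delta_*(\cdot)$ is monotone, and $m=o\{\delta_*(\epsilon)\}$ in both limits by Theorem 4.1. □

There is a connection with the univariate variance problem. Let $V_\epsilon$ be the maximum variance of the optimally trimmed mean in the symmetric neighbourhood, given by Theorem 2.1 of Wiens, Wu and Zhou (1998). Their formula yields $V_\epsilon-1\sim4\epsilon\log(1/\epsilon)$ as $\epsilon\to0$, and $V_\epsilon\sim m^2/(4p^2)$ as $\epsilon\to\frac12$. Hence $\delta_*(\epsilon)^2$ lies between constant multiples of $\epsilon(1-2\epsilon)(V_\epsilon-1)$ throughout $(0,\frac12)$.

## 5. REPLACEMENT CONTAMINATION

Suppose now that an adversary replaces at most $\epsilon n$ points of a sample from $N(\theta,I)$, where $\epsilon<\frac12$. Define $B_0(\epsilon)$ as we defined $B$, but for this model and for estimators using $n=O(d)$ observations.

The restriction on $n$ matters here. For small fixed $\epsilon$, error $O(\epsilon)$ is attainable in polynomial time from $d^{O(\sqrt{\log(1/\epsilon)})}$ observations (Diakonikolas, Kane and Stewart 2017). In $\mathcal K_\epsilon$, by Corollary 4.2 and under Hypothesis H, no polynomial sample size gives such an improvement.

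Let $\delta_0(\epsilon)$ be the supremum of those $\delta$ for which some law with mean $0$ and variance at most $1$ is within total variation distance $\epsilon$ of $N(\delta,1)$. It is bounded, by Chebyshev's inequality.

**THEOREM 5.1.** *We have $B_0(\epsilon)\le\{\delta_0(\epsilon)^2+2m^2\}^{1/2}$, where $m=\Phi^{-1}(\frac12+\epsilon)$. Under Hypothesis H, $B_0(\epsilon)\ge\delta_0(\epsilon')$ for all $\epsilon'<\epsilon$. As $\epsilon\to0$,*

$$\delta_0(\epsilon)\sim2\sqrt2\,\epsilon\sqrt{\log(1/\epsilon)}.$$

*Proof.* Let $\eta>0$, and let $n/d$ be large. With high probability the empirical law of the original sample is in $\mathcal P(\{\Phi\}^\eta,\theta)$, and that of the corrupted sample is in $\mathcal P(\mathcal K_\epsilon^\eta,\theta)$. Steps 2 and 3 of the proof of Theorem 2.1 are then available. It remains to prove (2.4) for $\delta>\delta_0(\epsilon)$. We use Lemma 2.4 with $\lambda=\mu=1$.

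Suppose that (2.4) fails along a sequence of data sets with $k\to\infty$ and $\tau,\eta\to0$. Choose unit vectors $v\perp\mathcal V$ with $v^\top\theta=\delta$. Under the original empirical law, $v^\top X$ tends in distribution to $N(\delta,1)$. Under the same law, Lemma 2.5 with $\rho=0$ shows that $RZ$ tends to $N(0,1)$. Its characteristic function is the Laplace transform of $R^2$, so $R\to1$ in probability. Thus $A=v^\top X/R$ tends to $N(\delta,1)$.

Under the corrupted empirical law, (2.3) gives $E_nA=0$ and $E_nA^2\le1+o(1)$. Any subsequential limit of the law of $A$ therefore has mean $0$ and variance at most $1$, and is within total variation distance $\epsilon$ of $N(\delta,1)$. This contradicts $\delta>\delta_0(\epsilon)$.

For the lower bound, let the law of $A$ be admissible for $\delta>0$ in the definition of $\delta_0(\epsilon')$. Approximate $A$ weakly by $A_0$ as in Section 3, with $R=1$. After normal smoothing the convergence is in total variation. For any $c<1$, the law of $G$ can therefore be brought within distance less than $\epsilon$ of $N(c\delta v,I)$. By coupling, $O(d)$ copies of $G$ form an admissible corrupted sample with probability tending to one. An error bound below $c\delta$ then contradicts Hypothesis H, as in Theorem 3.1.

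The construction leading to (4.1), with $s=0$, gives $\delta_0(\epsilon)\ge\{2-o(1)\}\epsilon b$. Conversely, let $A$ be admissible for $\delta$, and put $W=\delta-A$. Let $q(x)=x-x^2/2$, and let $\psi$ be the continuous function equal to $q$ on $[-1,1]$ and constant on each side of this interval. Then $\psi\ge q$ and $\sup\psi-\inf\psi=2$. Hence

$$\frac\delta b-\frac{1+\delta^2}{2b^2}\le E\psi(W/b)\le E\psi(Z/b)+2\epsilon=-\frac1{2b^2}+\{2+o(1)\}\epsilon .$$

Since $\delta$ is bounded, $\delta\le\{2+o(1)\}\epsilon b$. □

In one dimension, as $\alpha\downarrow\epsilon$, the maximum bias of the $\alpha$-trimmed mean under this contamination tends to $\phi\{\Phi^{-1}(2\epsilon)\}/(1-2\epsilon)$, which is also asymptotic to $2\epsilon b$. Thus, under Hypothesis H and to first order as $\epsilon\to0$, the best error attainable in polynomial time from $O(d)$ observations equals the maximum bias of the univariate $\epsilon$-trimmed mean.
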